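# A Speed-up Theorem for Non-mixable Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalnishkan, Vovk and Vyugin proved, under suitable computability requirements, that a non-mixable binary prediction game has no universal algorithm. We show that optimality already fails on a single sequence. For every computable non-mixable game with finitely many outcomes, there is an infinite sequence on which each superloss process (the loss of an algorithm allowed to work infinitely long) is beaten by another by a margin that tends to infinity. Games are assumed to have non-negative losses and a closed set of superpredictions containing a finite point. We also establish two limits to this result. For bounded games, no computable rate of divergence can be guaranteed. For bounded convex games, a predictor computable in the limit is never beaten in this way by a superloss process.

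## 1 Introduction

An on-line prediction algorithm reads outcomes $\omega_1,\omega_2,\ldots$ and suffers a loss for its prediction of each. If it may keep improving its predictions forever, its cumulative loss is described by a *superloss process*. A process that is smallest to within an additive constant is called *predictive complexity*. It exists for the logarithmic game [ZL70] and, more generally, for mixable games [VW98].

Kalnishkan, Vovk and Vyugin [KVV04] proved the converse for binary games, extending [KVV01, KV02]. The paper [KV02] also bounds from below the term that has to replace the additive constant in some games. These results say that for each process $K$ there is a process $L$ such that $K-L$ is large on *some finite strings*. They leave open two weaker forms of optimality. A process might fall behind its rivals from time to time but always catch up. Or every infinite sequence might have an optimal process of its own.

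We rule out both for all computable non-mixable games with finitely many outcomes. We construct one sequence $\omega$ such that
$$\forall K\ \exists L:\qquad \lim_{n\to\infty}\bigl(K(\omega_1\ldots\omega_n)-L(\omega_1\ldots\omega_n)\bigr)=+\infty .$$
This is an analogue of Blum's speed-up theorem [Blu67], with loss in place of running time.

Optimality on individual sequences has been studied for *computable* predictors. Schnorr and Fuchs [SF77] did so for martingales. Kalociński and Steifer [KS19] constructed a stochastic process that almost surely has no optimal computable predictor under the zero-one loss. For computable predictors, however, even the logarithmic game lacks a universal element. For superloss processes we find that speed-up occurs exactly when mixability fails.

The lower bound of [KVV04] compares $K$ with two fixed strategies and makes no use of the semicomputability of $K$. We show that no argument of this kind can give our theorem for bounded convex games (Theorem 3). Our rival $L$ is built from $K$ itself, and it exploits the fact that $K$ can never withdraw an upper bound on its own loss.

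## 2 Preliminaries

### 2.1 Games and Superpredictions

A *game* consists of a finite outcome space $\Omega$ with $|\Omega|\ge2$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. A vector $s\in[0,+\infty]^\Omega$ is a *superprediction* if some $\gamma\in\Gamma$ satisfies $\lambda(a,\gamma)\le s_a$ for all $a\in\Omega$. Let $S$ be the set of superpredictions and $S_f=S\cap\mathbb R^\Omega$ its finite part. *Throughout, $S$ is closed in $[0,+\infty]^\Omega$ and $S_f\ne\varnothing$.*

Inequalities, functions, and addition of scalars apply to vectors coordinatewise. A game is *convex* if $S_f$ is convex. It is *bounded* if there is a positive integer $\mu$ with $\min(s,\mu)\in S$ for all $s\in S$.

We write $\Lambda$ for the empty string, $|x|$ for the length of $x$, and $\omega^n$ for the first $n$ letters of $\omega$. For a vector $u$ and a string $w=w_1\ldots w_n$, put $u[w]=u_{w_1}+\dots+u_{w_n}$.

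As in [KVV04], all algorithms may consult a fixed oracle. A game is *computable* if $S$ can be effectively approximated by finite sets; Sect. 5 gives the exact requirement.

### 2.2 Superloss Processes and Overtaking

For a function $N$ on $\Omega^*$ with $N(x)$ finite, let
$$\Delta N(x)=(N(xa)-N(x))_{a\in\Omega}.$$
We call $N$ *legal at* $x$ if either $N(x)$ is finite and $\Delta N(x)\in S$, or $N(x)=+\infty$ and $N(xa)=+\infty$ for all $a$.

A *superloss process* is a function $L$ that is legal everywhere, semicomputable from above, and satisfies $L(\Lambda)=0$. A superloss process $K$ is *predictive complexity* if for every superloss process $L$ there is a constant $C$ with $K\le L+C$.

We say that $L$ *overtakes* $K$ on $\omega$ if all the values $L(\omega^n)$ are finite and $K(\omega^n)-L(\omega^n)\to+\infty$. We call $\omega$ a *speed-up sequence* if every superloss process is overtaken on $\omega$ by another superloss process.

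### 2.3 Mixability

A game is *mixable* [Vov98, VW98] if $\{e^{-\eta s}:s\in S\}$ is convex for some $\eta>0$. The logarithmic and square-loss games are mixable. Two non-mixable games have $\Omega=\{0,1\}$ and $\lambda(a,\gamma)=|a-\gamma|$: the absolute-loss game, where $\Gamma=[0,1]$, and the simple prediction game, where $\Gamma=\{0,1\}$.

## 3 The Main Result and the Idea of the Proof

**Theorem 1.** *For a computable game as in Sect. 2.1, the following are equivalent:*

1. *the game is not mixable;*
2. *the game has no predictive complexity;*
3. *the game has a speed-up sequence.*

The substance of the theorem is the implication from 1 to 3. The proof occupies Appendices A–E.

Consider first the simple prediction game. Give each superloss process $K$ its own infinite decidable set of trials, and on these trials choose an outcome that costs $K$ at least 1. Some outcome $b$ is chosen infinitely often. Let $L$ predict $b$ on the trials belonging to $K$ and copy $K$ elsewhere. Its lead tends to infinity.

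In the absolute-loss game $K$ can hedge, so an outcome that helps one rival harms another. Here we use blocks of trials. If the loss of $K$ before a block is at most $B$, we let the block have length of order $B^2$. A martingale argument shows that for some $b\in\{0,1\}$ the block has a *$b$-good* continuation. On such a continuation the constant prediction $b$ finishes at least $2B$ ahead of $K$ and is never more than $10B$ behind. A rival that gives weight $1/B$ to this prediction, and the remaining weight to $K$, gains a unit at the price of a bounded temporary setback.

The difficulty is that the rival must know $b$ before the block starts, whereas $K$ can choose which value works. Semicomputability resolves this. If a block has no 0-good continuation, the approximations to $K$ eventually reveal the fact, and they thereby certify that a 1-good continuation exists. There are now two possibilities. Either the sequence can be steered effectively to certified blocks again and again, and $b=1$ succeeds. Or it can be kept away from them forever, and $b=0$ succeeds. Appendix D carries out this dichotomy while leaving enough freedom to treat all the other processes on the same sequence.

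## 4 Limits of the Speed-up

### 4.1 The Rate of Divergence

Theorem 1 says nothing about how fast the lead grows. For bounded games no computable rate holds for all $K$, however slow the rate and whichever sequence is chosen.

**Theorem 2.** *Consider a computable bounded game, and let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. There is a superloss process $K$ such that, for every superloss process $L$ and every $\omega$, we have $K(\omega^n)\le L(\omega^n)+g(n)$ for infinitely many $n$.*

### 4.2 The Role of Semicomputability

Nor can Theorem 1 be extended to all $K$ that are computable in the limit.

**Theorem 3.** *For a computable bounded convex game there is a function $N:\Omega^*\to\mathbb R$, legal everywhere, computable in the limit and with $N(\Lambda)=0$, that no superloss process overtakes on any sequence.*

Both theorems apply to the absolute-loss game. They are proved in Appendix F.

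## 5 Computability

A *$\delta$-net* is a finite set $Z\subseteq S$, with coordinates in $\mathbb Q\cup\{+\infty\}$, such that every $s\in S$ satisfies $z\le s+\delta$ for some $z\in Z$. We call a game *computable* if a $\delta$-net can be computed from any rational $\delta>0$. This single requirement takes the place of the list of questions in [KVV04, Sect. 5].

Nets always exist. Indeed, by Dickson's lemma the set of points of $S$ with coordinates in $\{0,\delta,2\delta,\ldots,+\infty\}$ has finitely many minimal elements. Thus every game is computable relative to some oracle, and our theorems hold relative to every such oracle. The four games named in Sect. 2.3 need no oracle.

We use two consequences of computability.

First, let $S^+\subseteq S$ consist of the vectors $z\in(\mathbb Q\cup\{+\infty\})^\Omega$ for which some $s\in S$ has $s_a<z_a$ whenever $z_a$ is finite. The witness $s$ can be taken from a sufficiently fine net, so $S^+$ is enumerable.

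Secondly, for a probability vector $p$ with positive coordinates, put
$$H(p)=\min_{s\in S}p\cdot s .$$
The minimum over a $\delta$-net is within $\delta$ of $H(p)$. Hence $H$ is computable at rational $p$.

## Appendix A: Trimming and Capping

All games in the appendices are computable.

The first lemma is a form of the trimming procedure of [ZL70, VW98]. It allows us to check legality along one sequence only.

**Lemma 1.** *From a program semicomputing $M:\Omega^*\to[-\infty,+\infty]$ from above, one can construct a superloss process $L$ with the following property. If $M(\Lambda)=0$ and $M$ is legal at all proper prefixes of $x$, then $L(x)\le M(x)+1$.*

*Proof.* Let $M_j(x)\in\mathbb Q\cup\{+\infty\}$ be computable and non-increasing in $j$, with limit $M(x)$. Put $L(\Lambda)=0$. Given $L(y)$, define vectors $z^j$ by
$$z^j_a=M_j(ya)+1-2^{-|y|-1}.$$
Accept $j$ if $z^j-\ell\in S^+$ for some rational $\ell>L(y)$. Let $L(ya)$ be the infimum of $z^j_a$ over the accepted $j$, with $\inf\varnothing=+\infty$.

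Acceptance is enumerable from upper bounds on $L(y)$, so $L$ is semicomputable from above. If no $j$ is accepted, all $L(ya)$ are infinite and $L$ is legal at $y$. Otherwise $L(y)$ is finite, and $\Delta L(y)$ is the infimum of a non-increasing sequence of superpredictions. It lies in $S$ because $S$ is closed. Thus $L$ is a superloss process.

We prove $L(y)\le M(y)+1-2^{-|y|}$ for the prefixes $y$ of $x$ by induction. The step from $y$ is trivial if $M(y)=+\infty$. Otherwise choose a rational $\ell$ with
$$L(y)<\ell<M(y)+1-2^{-|y|-1}.$$
Every finite coordinate of $z^j-\ell$ exceeds the corresponding coordinate of $\Delta M(y)\in S$. Hence every $j$ is accepted, and $L(ya)=M(ya)+1-2^{-|y|-1}$. $\square$

Applying the lemma to all programs gives an effective list $L_1,L_2,\ldots$ of superloss processes such that
$$\text{every superloss process }L\text{ satisfies }L_i\le L+1\text{ for some }i. \tag{1}$$

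**Lemma 2.** *Let $S$ be the closure of $S_f$. There is a computable function $B$ with positive integer values such that for every superloss process $K$ there is a superloss process $K'\le K+1$ with $K'(x)\le B(|x|)$ for all $x$. If the game is bounded, the list in (1) can be chosen with all increments in $[0,\mu]$.*

*Proof.* Let the integer $\mu_t$ bound the coordinates of the finite vectors in a computed $2^{-t}$-net. Then $\min(s,\mu_t)+2^{-t}\in S$ for all $s\in S_f$, and by closedness for all $s\in S$. Put
$$K''(\Lambda)=0,\qquad K''(xa)=\min\bigl(K(xa),\,K''(x)+\mu_{|x|+1}\bigr).$$
This function is semicomputable from above and $K''\le K$. Hence $\Delta K''(x)\ge\min(s,\mu_{|x|+1})$, where $s=\Delta K(x)$, or $s=(+\infty,\ldots,+\infty)$ if $K(x)=+\infty$. We may therefore take $K'(x)=K''(x)+1-2^{-|x|}$ and $B(t)=1+\mu_1+\dots+\mu_t$.

For a bounded game use $\mu_t=\mu$. Then $K''$ is itself a superloss process, and we replace each $L_i$ by $L_i''$. $\square$

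## Appendix B: Degenerate and Non-convex Games

Call $\alpha\in(\mathbb R\cup\{+\infty\})^\Omega$ a *threshold* if every $s\in S_f$ has $s_a\ge\alpha_a$ for some $a$. A fixed threshold is used in [KVV01] and [KVV04, Lemma 6]. We need thresholds that depend on earlier outcomes.

**Lemma 3.** *Suppose that $S$ is not the closure of $S_f$, or that $S_f$ is not convex. Then there are $P,Q\in S$ and thresholds $\alpha^v$, $v\in\Omega^*$, with the following property. Let $v_j=a_1\ldots a_j$ be the prefixes of an infinite sequence for which all the numbers $\alpha^{v_{j-1}}_{a_j}$ are finite. Then for some $R\in\{P,Q\}$ all $R_{a_j}$ are finite and*
$$\sum_{j=1}^n\bigl(\alpha^{v_{j-1}}_{a_j}-R_{a_j}\bigr)\to+\infty. \tag{2}$$

*Proof.* First let $P\in S$ lie outside the closure of $S_f$. Then $P+\delta$ is a threshold for some $\delta>0$. Otherwise, for every $\delta>0$ there would be a finite superprediction below $P+\delta$, and by raising coordinates we would get points of $S_f$ converging to $P$. Take $Q=P$ and $\alpha^v=P+\delta$ for all $v$.

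Now let $S_f$ be non-convex. Take $P,Q\in S_f$ whose connecting segment leaves $S$, and consider the arc
$$m^\theta=\frac1\eta\ln\bigl(\theta e^{\eta P}+(1-\theta)e^{\eta Q}\bigr),\qquad 0\le\theta\le1 .$$
As $\eta\to0$, we have $m^\theta\to\theta P+(1-\theta)Q$. Since $S$ is closed, we can fix $\eta>0$ for which the arc leaves $S$.

Replace $P,Q$ by the endpoints of a maximal open sub-arc outside $S$. The arc is a straight segment in the coordinates $e^{\eta s}$, so the same formula describes the sub-arc. Now $P,Q\in S_f$ and $m^\theta\notin S$ for $0<\theta<1$. The function
$$d(\theta)=\min_{s\in S}\max_{a}(s_a-m^\theta_a)$$
is continuous, and it is positive on $(0,1)$. Define the thresholds by
$$\theta(v)=\frac{e^{\eta P[v]}}{e^{\eta P[v]}+e^{\eta Q[v]}},\qquad \alpha^v=m^{\theta(v)}+d(\theta(v)).$$
We have
$$m^{\theta(v)}_a=\frac1\eta\ln\frac{e^{\eta P[va]}+e^{\eta Q[va]}}{e^{\eta P[v]}+e^{\eta Q[v]}},$$
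so telescoping gives
$$\sum_{j=1}^n\alpha^{v_{j-1}}_{a_j}\ \ge\ \max(P[v_n],Q[v_n])-\frac{\ln2}{\eta}+\sum_{j<n}d(\theta(v_j)).$$

If the last sum diverges, (2) holds for both $P$ and $Q$. Otherwise $\theta(v_j)$ has no limit point in $(0,1)$, which means that $|P[v_j]-Q[v_j]|\to\infty$. This difference has bounded steps, so its sign is eventually constant. Then (2) holds for the vector whose cumulative loss is eventually smaller. $\square$

**Lemma 4.** *Under the hypothesis of Lemma 3 there is a speed-up sequence.*

*Proof.* Let $K_1,K_2,\ldots$ be all superloss processes; this list need not be effective. We build $\omega$ as a concatenation of *records*, each consisting of a header and one further letter. Every record has an owner $e$, and every $e$ owns infinitely many records.

Suppose the next record is the $j$th owned by $e$. Let $v$ be the string of last letters of the earlier records owned by $e$. Choose vectors over $\mathbb Q\cup\{+\infty\}$ with
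$$P\le P'\le P+2^{-j},\qquad Q\le Q'\le Q+2^{-j},\qquad \alpha^v-2^{-j}\le\alpha'\le\alpha^v .$$
The header encodes $(e,P',Q',\alpha')$ in a fixed decidable prefix-free code over $\Omega$. Let $y$ be the whole string built so far, including this header. If $K_e(ya)=+\infty$ for some $a$, append such an $a$. Otherwise $\Delta K_e(y)\in S_f$, and we append a letter $a$ with
$$K_e(ya)-K_e(y)\ge\alpha^v_a. \tag{3}$$

Fix $e$ and write $K=K_e$. If $K$ becomes infinite on $\omega$, it is overtaken by the superloss process $c|x|$, where $c$ is a large integer. Otherwise Lemma 3 applies to the last letters of the records owned by $e$. Assume that it gives $R=P$; the other case is symmetric.

For any string $x$, let $r(x)$ be the sum of $\alpha'_a-P'_a$ over the complete records in $x$ owned by $e$. Here the vectors are read from the header, $a$ is the last letter of the record, and terms involving infinity are omitted. The function $r$ is computable. On $\omega$ no terms are omitted and rounding costs at most 2 in total, so $r(\omega^n)\to+\infty$ by (2). Put
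$$M(x)=\begin{cases}K(y)-r(y)+P'_a&\text{if }x=ya\text{ ends with a complete record owned by }e,\\ K(x)-r(x)&\text{otherwise.}\end{cases}$$
Then $M$ is semicomputable from above and $M(\Lambda)=0$. By (3), $M\le K-r$ on the prefixes of $\omega$.

Let $y$ be such a prefix. If $y$ ends with a header naming $e$, then $\Delta M(y)=P'\in S$. Otherwise $M(ya)=K(ya)-r(y)$ for all $a$, so $\Delta M(y)\ge\Delta K(y)$. Thus $M$ is legal along $\omega$. Lemma 1 gives a superloss process $L$ with $K(\omega^n)-L(\omega^n)\ge r(\omega^n)-1$. $\square$

## Appendix C: Blocks in Convex Games

In this appendix $S_f$ is convex and $S$ is its closure. The letters $p,q$ denote probability vectors with positive coordinates. For each $p$ choose $s^p\in S_f$ with $p\cdot s^p=H(p)$. For $h>0$ and $X=s^q-s^p$, put
$$\chi^2(p,q)=\sum_a\frac{(q_a-p_a)^2}{p_a},\qquad D_h(p,q)=\sum_{a,a'}p_ap_{a'}\min\Bigl(1,\frac{(X_a-X_{a'})^2}{h^2}\Bigr).$$

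The next proof uses the comparison of $H$ with Shannon entropy, which is known to characterize mixability [ERW12, MW18].

**Lemma 5.** *If there are $h,C>0$ with $D_h(p,q)\le C\chi^2(p,q)$ for all $p,q$, then the game is mixable.*

*Proof.* Fix $p$. As $q\to p$ we have $D_h\to0$, so for $q$ near $p$ all $|X_a-X_{a'}|$ are less than $h$. For such $q$,
$$\operatorname{Var}_pX=h^2D_h/2\le c^2\chi^2,\qquad\text{where }c=h\sqrt{C/2}.$$
Since $p\cdot X\ge0$, the Cauchy–Schwarz inequality gives
$$q\cdot s^p-H(q)=-q\cdot X\le(p-q)\cdot X\le\sqrt{\chi^2\operatorname{Var}_pX}\le c\chi^2 .$$

Let $\eta=1/(3c)$ and $\Phi(q)=\eta H(q)+q\cdot\ln q$. Since $q\cdot\ln(q/p)=(1/2+o(1))\chi^2$ as $q\to p$, we get
$$\Phi(q)\ge q\cdot(\eta s^p+\ln p) \tag{4}$$
for $q$ near $p$, with equality at $q=p$.

The function $\Phi$ is continuous, because $H$ is concave and finite, and it has a local supporting affine function at every point. It is therefore convex. To see this, restrict $\Phi$ to a segment and subtract the chord. If the difference had a positive maximum, the local support at the leftmost maximizer would be horizontal. There would then be maximizers further to the left, which is impossible.

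By convexity, (4) holds for all $p,q$. For $s\in S_f$, use $H(q)\le q\cdot s$ in (4) and take $q_a$ proportional to $p_ae^{\eta(s^p_a-s_a)}$. This yields
$$\sum_ap_ae^{\eta(s^p_a-s_a)}\le1. \tag{5}$$

Now let $e^{-\eta m}$ be a convex combination of $e^{-\eta s}$ and $e^{-\eta s'}$, where $s,s'\in S_f$. Then (5) holds with $m$ in place of $s$. By Jensen's inequality, $p\cdot m\ge H(p)$ for all $p$.

The set $S_f$ is closed, convex and upward closed, so a point outside it is strictly separated from it by a non-negative vector. Since $S_f\subseteq[0,\infty)^\Omega$, a small increase makes that vector positive and preserves the separation. Hence $m\in S_f$. Thus $e^{-\eta S_f}$ is convex, and so is its closure $e^{-\eta S}$. $\square$

We also need Esseen's form of the Kolmogorov–Rogozin inequality; see [Pet75, Chap. III].

**Proposition 1.** *There is an absolute constant $c_0$ such that, for independent identically distributed real random variables $\xi_1,\xi_2,\ldots$ and any closed interval $I$ of length $h>0$,*
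$$\Pr\{\xi_1+\dots+\xi_n\in I\}\le c_0\Bigl(n\,\mathbf E\min\bigl(1,(\xi_1-\xi_2)^2/h^2\bigr)\Bigr)^{-1/2}.$$

**Lemma 6.** *Let the game be non-mixable. From a positive integer $B$ one can compute $n\ge1$ and rational vectors $u^0,u^1\in S_f$ with the following property. For every $N:\Omega^*\to[0,\infty)$ that is legal everywhere, there are $b\in\{0,1\}$ and $w\in\Omega^n$ such that*
$$N(w)-u^b[w]\ge2B,\qquad N(v)-u^b[v]\ge-10B\ \text{ for all prefixes }v\text{ of }w. \tag{6}$$

*Proof.* We search for $n$, rational positive probability vectors $p^0,p^1$, and finite $u^0,u^1\in S^+$ satisfying three conditions. Here $\Pr_b$ denotes the product distribution $(p^b)^n$ on $\Omega^n$.

- (a) $p^b\cdot u^b<H(p^b)+1/n$ for $b=0,1$.
- (b) $|\Pr_0(E)-\Pr_1(E)|<1/4$ for all $E\subseteq\Omega^n$.
- (c) $\Pr_0\{w:|u^1[w]-u^0[w]|\le12B\}<1/4$.

**The search succeeds.** The conditions are enumerable, so it suffices to show that they can be met. Put $h=24B$ and take $C>\max(5,160c_0^2)$. By Lemma 5 there are $p^0,p^1$ with $D_h>C\chi^2$. Then $0<\chi^2<1/C$. Let $n=\lfloor1/(5\chi^2)\rfloor$, so that $n\ge1/(10\chi^2)$, and let $u^b=s^{p^b}$.

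Condition (a) is immediate. The total variation distance in (b) is at most
$$\tfrac12\sqrt{(1+\chi^2)^n-1}\le\tfrac12\sqrt{e^{1/5}-1}<\tfrac14 .$$
Since $nD_h>C/10>16c_0^2$, Proposition 1 gives (c). For fixed $n$, the three conditions define an open set of quadruples $(p^0,p^1,u^0,u^1)$. We can therefore make the $p^b$ rational and increase the $u^b$ slightly to points of $S^+$.

**The conditions imply (6).** Put
$$Y_b(v)=N(v)-N(\Lambda)-u^b[v]+|v|/n,\qquad |v|\le n.$$
By (a), $Y_b$ is a submartingale under $\Pr_b$, starting at 0. Moreover, $N(v)-u^b[v]\ge Y_b(v)-1$.

Suppose that for some $b$ and some string, the first exit of $Y_b$ from $(-9B,3B)$ is through the upper end. At every string some outcome does not decrease $Y_b$. Appending such outcomes up to length $n$ gives (6).

Otherwise every first exit is through the lower end. Let $\pi_b$ be the $\Pr_b$-probability that $Y_b$ exits by time $n$. Optional stopping gives
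$$0\le3B(1-\pi_b)-9B\pi_b,$$
so $\pi_b\le1/4$. By (b), with $\Pr_0$-probability at least $1/4$ neither $Y_0$ nor $Y_1$ exits. On this event
$$|u^1[w]-u^0[w]|=|Y_0(w)-Y_1(w)|<12B,$$
which contradicts (c). $\square$

## Appendix D: A Lemma on Trees

We use shrinking effectively closed sets in the manner of Jockusch and Soare [JS72]. The two cases below resemble those in Barzdin's proof that the total computable functions cannot be learnt in the behaviourally correct sense [Bar74].

Fix a computable sequence $0=t_0<t_1<\cdots$. A *node* of level $k$ is a string of length $t_k$. Its *children* are its extensions of length $t_{k+1}$. A *tree* is a non-empty set of nodes that contains all ancestors and at least one child of each of its nodes. A *path* of a tree $T$ is a sequence $\omega$ with $\omega^{t_k}\in T$ for all $k$.

A *condition* is a pair $(T,F)$ in which $T$ is a tree with enumerable complement and $F$ is a decidable set of nodes, such that:

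- all children of every node of $F\cap T$ belong to $T$;
- every path of $T$ passes through infinitely many nodes of $F$.

The nodes of $F$ are those where the next block can still be chosen freely.

**Lemma 7.** *Let $(T,F)$ be a condition. Let $G_0,G_1$ be sets of nodes with enumerable complements such that every node has a child in $G_0\cup G_1$. Then there are a condition $(T',F')$ with $T'\subseteq T$, a bit $b$, and a decidable set of nodes $A$ with the following property. Every path of $T'$ passes through infinitely many nodes of $A$, and from each of them it goes to a child in $G_b$.*

*Proof.* Let $W$ be the smallest set of nodes that contains $y$ whenever one of these rules applies:

1. $y\notin T$;
2. $y\in F$ and $y$ has no child in $G_0$;
3. $y\in F$ and some child of $y$ is in $W$;
4. all children of $y$ are in $W$.

Each node has finitely many children, so $W$ is enumerable. Fix an enumeration in which each member appears once, labelled by a rule that justifies it, and after the children needed for that justification. For rule 3, record the child used.

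**Case 1: some node $x$ is not in $W$.** Let $F_x$ be the set of nodes of $F$ that equal or extend $x$. Let $A$ consist of the nodes of $F_x$ with an even number of proper ancestors in $F_x$, and let $F'=F_x\setminus A$.

Let $T'$ consist of $x$, its ancestors, and the nodes reached from $x$ by steps that avoid $W$ and that go into $G_0$ whenever they start in $A$. Its complement is enumerable, and $T'\subseteq T$ by rule 1.

Consider $y\in T'$ equal to or extending $x$, so that $y\notin W$. By rule 4, it has a child outside $W$. If $y\in F$, then all its children are outside $W$ by rule 3, and one of them is in $G_0$ by rule 2. Hence $T'$ is a tree, and it contains all children of the nodes of $F'\cap T'$. Every path of $T'$ meets $F_x$ infinitely often, alternately in $A$ and in $F'$. The lemma holds with $b=0$.

**Case 2: all nodes are in $W$.** Now the label of every node is computable. We give each node one of two modes, *searching* or *resting*, and define $A$ and $F'$ by the following recursion.

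- The root is searching.
- $A$ consists of the searching nodes labelled by rule 2. Their children are resting.
- $F'$ consists of the resting nodes in $F$. Their children are searching.
- All other nodes pass their mode on to their children.

Both $A$ and $F'$ are decidable. Let $T'$ consist of the nodes of $T$ reached from the root under two restrictions. From a node of $A$ we must go into $G_1$. From a searching node labelled by rule 3 we must go to the recorded child. The complement of $T'$ is enumerable.

Restrictions are imposed only at nodes of $F$, where all children are available in $T$. A node of $A$ has no child in $G_0$, so it has one in $G_1$. Thus $T'$ is a tree. It contains all children of the nodes of $F'\cap T'$, since resting nodes are unrestricted.

Follow a path of $T'$. None of its nodes is labelled by rule 1. From a searching node labelled by rule 3 or 4, the path goes to a searching node enumerated earlier. Hence every period of searching ends at a node of $A$. Every period of resting ends at a node of $F'$, because the path meets $F$ infinitely often. So the path meets both $A$ and $F'$ infinitely often, and the lemma holds with $b=1$. $\square$

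## Appendix E: Proof of the Main Result

**Introductory stage.** Predictive complexity cannot be overtaken, so 3 implies 2.

That 2 implies 1 is the theorem of [VW98]; see also [KVV04, Appendix F]. In our notation, a mixable game is mixable with a rational $\eta$, since $\eta$ may be decreased. Then $-\eta^{-1}\ln\sum_i2^{-i}e^{-\eta L_i}$ is a superloss process, and it is predictive complexity by (1).

Now let the game be non-mixable. By Lemma 4, we may assume that $S_f$ is convex and $S$ is its closure. Take the function $B$ from Lemma 2. Let $K_1,K_2,\ldots$ be all superloss processes satisfying $K(x)\le B(|x|)$ for every $x$; this list need not be effective. By Lemma 2, it suffices to overtake each of them on one common sequence.

**Constructing the sequence.** Put $t_0=0$. Given $t_k$, apply Lemma 6 to $B_k=B(t_k)$ to obtain $n_k,u^0_k,u^1_k$, and put $t_{k+1}=t_k+n_k$. These sequences are computable.

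For $e\ge1$ and $b\in\{0,1\}$, let $G^e_b$ consist of the nodes $yw$, where $|y|=t_k$ and $|w|=n_k$ for some $k$, such that
$$K_e(yw)-u^b_k[w]\ge2B_k,\qquad K_e(yv)-u^b_k[v]\ge-10B_k\ \text{ for all prefixes }v\text{ of }w. \tag{7}$$
These are rational lower bounds on values of $K_e$. Since $K_e$ is semicomputable from above, the complement of $G^e_b$ is enumerable. Lemma 6, applied to $N(v)=K_e(yv)$, shows that every node has a child in $G^e_0\cup G^e_1$.

Start with the condition in which both $T_0$ and $F_0$ consist of all nodes. For $e=1,2,\ldots$, apply Lemma 7 to $(T_{e-1},F_{e-1})$ and $G^e_0,G^e_1$. This gives $(T_e,F_e)$, a bit $b_e$, and a decidable set $A_e$. The sets of paths of the trees $T_e$ are nested, compact and non-empty. Let $\omega$ be a common path.

**Constructing the rival.** Fix $e$ and write $K,b,A$ for $K_e,b_e,A_e$. For a node $y$, let $r(y)$ be the number of its proper ancestors in $A$. For $y$ of level $k$ and $0\le|v|\le n_k$, put
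$$M_y(v)=\begin{cases}K(yv)-r(y)&\text{if }y\notin A,\\[4pt] \Bigl(1-\dfrac1{B_k}\Bigr)K(yv)+\dfrac{B_k+u^b_k[v]}{B_k}-r(y)&\text{if }y\in A.\end{cases}$$
Define $M(\Lambda)=0$ and $M(yv)=M_y(v)$ for $0<|v|\le n_k$. The coefficient of $K$ is non-negative and all other ingredients are computable, so $M$ is semicomputable from above.

Let $y\in A$ be a node of level $k$ on $\omega$, and let $yv$ be a prefix of $\omega$ with $|v|\le n_k$. Then
$$K(yv)-M_y(v)=r(y)-1+\frac{K(yv)-u^b_k[v]}{B_k}.$$
The next node on $\omega$ lies in $G^e_b$. By (7), the right-hand side is therefore at least $r(y)-11$, and it is at least $r(y)+1$ when $|v|=n_k$. For $y\notin A$ the difference $K(yv)-M_y(v)$ equals $r(y)$.

It follows that at every node $y$ on $\omega$,
$$M(y)\le K(y)-r(y)\le M_y(\Lambda). \tag{8}$$
The second inequality uses $K(y)\le B_k$.

By convexity, the increment vectors of each $M_y$ lie in $S_f$. So $M$ is legal at every string that is not a node. By (8), it is also legal at the nodes on $\omega$. Lemma 1 now gives a superloss process $L$ with
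$$K(\omega^n)-L(\omega^n)\ge r(\omega^{t_k})-12\qquad\text{for }t_k<n\le t_{k+1}.$$
Since $\omega$ meets $A$ infinitely often, $L$ overtakes $K$ on $\omega$. $\square$

## Appendix F: Proofs of the Limits of the Speed-up

In both proofs $L_1,L_2,\ldots$ is an effective list satisfying (1), with all increments in $[0,\mu]$, as provided by Lemma 2.

*Proof of Theorem 2.* Let $i_1,i_2,\ldots$ be a computable sequence containing each positive integer infinitely often. Put $t_0=C_0=0$. For $k\ge1$, let $C_k=C_{k-1}+\mu t_{k-1}$, and compute $t_k>t_{k-1}$ with $g(t_k)\ge C_k+1$. Define $K(\Lambda)=0$ and
$$K(x)=L_{i_k}(x)+C_k\qquad\text{for }t_{k-1}<|x|\le t_k .$$

This function is semicomputable from above. Legality needs checking only when $|x|=t_{k-1}$. There
$$K(x)\le\mu t_{k-1}+C_{k-1}=C_k\le L_{i_k}(x)+C_k,$$
so $\Delta K(x)\ge\Delta L_{i_k}(x)$.

Given $L$, choose $i$ with $L_i\le L+1$. For each of the infinitely many $k$ with $i_k=i$, all strings $x$ of length $t_k$ satisfy $K(x)\le L(x)+g(t_k)$. $\square$

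*Proof of Theorem 3.* The values $L_i(x)$ are uniformly computable from the halting problem. We define $N$ by recursion using the halting problem, which makes it computable in the limit.

Put $N(\Lambda)=0$ and $\rho_i=N-L_i$. Once $N(x)$ is defined, use a rational approximation to $\rho_i(x)$ to decide whether to *mark* $x$ for $i$. Do this so that $x$ is marked if $\rho_i(x)\le0$ and is not marked if $\rho_i(x)>1$. In particular, $\Lambda$ is marked for every $i$.

Let $\tau_i(x)$ be the length of the longest prefix of $x$ marked for $i$. Define $\Delta N(x)$ as the average of the vectors $\Delta L_i(x)$ with weights proportional to $2^{-i-\tau_i(x)}$. This average lies in the compact convex set $S\cap[0,\mu]^\Omega$. Hence $N$ is legal everywhere, and each $\rho_i$ changes by at most $\mu$ per trial.

Fix $\omega$ and put
$$V_i(n)=\sum_{t<n}2^{-i-\tau_i(\omega^t)}\bigl(\rho_i(\omega^{t+1})-\rho_i(\omega^t)\bigr).$$
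The choice of weights gives $\sum_iV_i(n)=0$.

Split the sum defining $V_i(n)$ at the times marked for $i$. On the piece starting at a marked time $\tau$, the weight is the constant $2^{-i-\tau}$. The value of $\rho_i$ is at most 1 at the start of the piece and is positive at unmarked times. Its total change over the piece is therefore at least $-1-\mu$. Summing over the pieces gives
$$V_i(n)\ge-(1+\mu)2^{1-i}.$$
Since the $V_i(n)$ sum to zero, it follows that $V_i(n)\le2(1+\mu)$ for all $i$ and $n$.

If infinitely many prefixes of $\omega$ are marked for $i$, then $\rho_i(\omega^n)\le1$ infinitely often. Otherwise let $\tau$ be the last marked time. For $n\ge\tau$, the quantity $V_i(n)$ differs from $2^{-i-\tau}\rho_i(\omega^n)$ by a constant, so $\rho_i(\omega^n)$ is bounded above. In neither case does $L_i$ overtake $N$ on $\omega$. By (1), no superloss process does. $\square$
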